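# What the iterates certify: stopping value iteration without stabilizability or detectability assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for stopped value iteration (VI) in undiscounted nonlinear control usually rest on stabilizability and detectability bounds known in advance. We show that the iterates can replace this knowledge. Consider the minimization of a nonnegative total cost for a deterministic or stochastic plant, with VI started at zero. If $V_{d+1}\le(1+\theta/d)V_d$ at every state for some $\theta\in[0,1)$, then every feedback that is greedy for $V_d$ costs at most $1/(1-\theta)$ times the optimum, and makes the expectation of $V_d$ decay exponentially. The same holds whenever the last increment is at most $\theta$ times a fixed convex combination of the earlier ones.

This second criterion is exact. When it fails, there is a deterministic, convex, stabilizable problem whose iterates obey the same homogeneous linear inequalities, and for which some greedy feedback has infinite cost. Hence no test built from such inequalities can safely stop earlier. The criterion is eventually met if and only if some iterate is within a uniform factor of the optimal value function. For an arbitrary nonnegative initial cost, and provided the computed iterates are bounded by a multiple of $V_d$, we also determine the exact decay rate that such inequalities guarantee.

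## 1 Introduction

Value iteration (VI) has to be interrupted after finitely many steps, and the feedback it then returns may be far from optimal, or even destabilizing. Granzotto, Postoyan, Nešić, Buşoniu and Daafouz [1] showed how to choose the stopping tolerance so that neither happens. Their design uses two comparison functions. One bounds the stage cost from below and expresses detectability. The other bounds the optimal cost from above and expresses stabilizability.

These requirements are restrictive. The first excludes many output costs, as well as problems in which cost is incurred only at a few states. The second is normally verified by exhibiting stabilizing inputs, which is part of what VI was meant to find. It is also unclear whether a different criterion could stop earlier. We therefore ask what the iterates alone can prove about the feedback they produce, and at which iteration they first prove it.

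For VI started at zero, our answer has three parts.

- **A criterion that needs no prior bounds.** Stop when the last increment is, at every state, at most $\theta<1$ times a fixed weighted average of the previous increments. The greedy feedback is then optimal within the factor $1/(1-\theta)$, and exponentially stabilizing in the measure $V_d$ (Theorems 2 and 3). With equal weights, this is the usual relative-error test with its tolerance divided by the iteration count.
- **Its necessity.** Among tests that depend only on homogeneous linear inequalities between the iterates, no other can guarantee finite cost for all greedy feedbacks any earlier. Knowing the cost controllability constant does not change this (Theorem 5).
- **Its termination.** The criterion is eventually met on every problem for which some iterate has bounded relative error (Theorem 1).

Necessity comes from an explicit convex problem that is the worst case among all nonlinear stochastic problems with the same inequalities (Theorem 4). This problem also yields the exact guaranteed decay rate for a nonzero initial cost, when the iterates are bounded by a multiple of $V_d$ (Theorem 6).

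Section 2 states the problem and Section 3 introduces the criterion. Section 4 contains the main results. An example and concluding remarks follow in Sections 5 and 6, and the proofs are in Section 7.

**Prior literature.** The closest works are [1] and its extension [2], which adds discounting and nonzero initial costs. Both treat deterministic plants and assume the two comparison functions. Relaxed dynamic programming [3, 4] and the tests in [5, 6] compare the residual with the stage cost, so they need the residual to vanish wherever that cost does. Semidefinite costs are handled in [7, 8] through a storage function, which is again assumed.

In probabilistic verification, the relative-error test with a fixed tolerance is known to be unreliable. The remedies in [9, 10, 11] compute an additional sequence. For Markov chains and minimization problems, our criterion needs no such sequence.

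Several tools below have precedents. Extrapolation from past iterates is classical [12, 13]. Decrease conditions averaged over several steps appear in [14], and geometric convergence of VI in relative error appears in [3]. Worst-case constructions are used in [15] for predictive control with given controllability constants, and in [16] for optimization methods. Asking what holds for all systems consistent with given data is the viewpoint of [17]. Theorem 6 is in the spirit of eigenvalue tests for convex processes [18], and its proof adapts the classical resolvent argument for positive operators [19]. To our knowledge, the criterion (4) with general weights, its special case (5), and their exactness theory are new.

**Notation.** Inequalities between functions hold at every state unless a set is specified. Inequalities between vectors are componentwise. The class $\mathcal K_\infty$ has its usual meaning, and $0^0=1$. Our $V_d$ involves $d$ stages, so it is $V_{d-1}$ in the notation of [1].

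## 2 Problem Statement

Consider the plant
$$x^+=f(x,u,w),\qquad x\in X,\quad u\in\mathcal U(x)\neq\emptyset, \tag{1}$$
where the disturbances $w$ are independent and identically distributed, or absent. The stage cost $\ell$ takes values in $[0,\infty)$, and $f$ and $\ell$ are measurable. A policy $\pi$, possibly history dependent, has cost
$$J_\pi(x):=\mathbb E\sum_{k=0}^\infty \ell(x_k,u_k),\qquad x_0=x. \tag{2}$$
The optimal value function $V_\infty:=\inf_\pi J_\pi$ may be infinite.

Write $P_uV(x):=\mathbb E\,V(f(x,u,w))$ and $\ell_{\min}(x):=\inf_u\ell(x,u)$. VI is the recursion
$$V_{j+1}=TV_j,\qquad TV(x):=\inf_{u\in\mathcal U(x)}\{\ell(x,u)+P_uV(x)\}. \tag{3}$$
We take $V_0=0$, except in Theorems 4 and 6. The increments $\Delta_j:=V_j-V_{j-1}$ are then nonnegative. By induction on (3), the expected cost of the first $j$ stages under any policy is at least $V_j$. In particular, $V_j\le V_\infty$.

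An input is *greedy for $V_d$* if it attains the infimum in $TV_d(x)$. A *greedy feedback* $h$ is a measurable selection of such inputs. We write $\ell_h(x)=\ell(x,h(x))$, and $P_h$ for the associated operator. As in [1], a guarantee must cover every way of breaking ties.

Our only standing assumption concerns well-posedness.

**Standing Assumption 1 (SA1).** The functions $\ell_{\min}$ and $V_j$ are finite and measurable. For all $j$ and $\eta>0$, some measurable feedback attains the infimum in $TV_j$ within $\eta$. □

SA1 is automatic for finite state spaces. It is also automatic for deterministic plants, where measurability plays no role. It says nothing about equilibria, stabilizability or detectability.

Without such information, the iterates at one state cannot bound its optimal cost, because any cost may follow $d+1$ cost-free steps. We therefore study criteria that are checked at all states or, in Theorem 3, on a sublevel set.

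## 3 Stopping criterion design

### 3.1 Key observation

We propose to stop after computing $V_{d+1}$, where $d\ge1$, if there are constants $a_1,\dots,a_d\ge0$ such that
$$\Delta_{d+1}\le\sum_{j=1}^d a_j\Delta_j,\qquad \theta:=\sum_{j=1}^d a_j<1. \tag{4}$$
Minimizing $\theta$ is a linear program for finite state spaces, and a semidefinite program for linear-quadratic problems. The weights may also be fixed in advance. Equal weights give
$$V_{d+1}-V_d\le\frac{\theta}{d}\,V_d, \tag{5}$$
which involves only the last two iterates.

Putting all the weight on $\Delta_1=\ell_{\min}$ gives a relaxed dynamic programming inequality. The criterion used for exponential stability in [1], when imposed at all states, implies this special case.

The reason for (4) is that a greedy input satisfies one Bellman equation together with $d$ Bellman inequalities, one for each earlier iterate. Subtracting a combination of the inequalities from the equation produces a Lyapunov function.

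**Proposition 1.** Let $a_1,\dots,a_d\ge 0$ have sum $\theta<1$, and define
$$Y:=\frac{V_d-\sum_{j=1}^d a_jV_{j-1}}{1-\theta}. \tag{6}$$
Then $V_d\le Y\le V_d/(1-\theta)$, and every feedback $h$ greedy for $V_d$ satisfies
$$\ell_h+P_hY\le Y+\frac{\Delta_{d+1}-\sum_{j=1}^d a_j\Delta_j}{1-\theta}. \tag{7}$$
If (4) holds, then $V_\infty\le Y$. □

### 3.2 Satisfaction of the stopping criterion

**Theorem 1.** The following statements are equivalent.

1. Criterion (4) holds for some $d$ and some weights.
2. There are $m\ge1$ and $\gamma\ge1$ such that $V_\infty\le\gamma V_m$.
3. There are $m\ge1$ and $\gamma\ge1$ such that $V_n\le\gamma V_m$ for all $n$.
4. For every $\theta\in(0,1)$, criterion (5) holds for all sufficiently large $d$.

In this case $V_n\to V_\infty$. Moreover, with $m,\gamma$ as in item 3, criterion (5) holds whenever
$$(1-1/\gamma)^{\lfloor d/m\rfloor}\le\frac{\theta}{d+\theta}. \tag{8}$$
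□

Item 2 is necessary for any uniform bound on the relative error of an iterate. Thus (5) terminates whenever such a bound is possible. It does so after $O\big(m\gamma\log(2m\gamma/\theta)\big)$ iterations, without using $m$ or $\gamma$.

The linear bounds $a_W\sigma\le\ell$ and $V_\infty\le\bar a_V\sigma$ of [1] give item 2 with $m=1$ and $\gamma=\bar a_V/a_W$. Item 3 holds for every finite-state problem with finite $V_\infty$, since the iterates converge at each of finitely many states. It also holds for every deterministic linear-quadratic problem with finite $V_\infty$. There the Riccati matrices increase to a limit and vanish on its kernel, so they eventually exceed half of it.

## 4 Main results

We first establish the guarantees that follow from (4). We then show that it is necessary, and finally allow a nonzero initial cost.

### 4.1 Near-optimality and policy performance

**Theorem 2.** Suppose (4) holds. Every feedback $h$ greedy for $V_d$ satisfies
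$$V_d\le V_\infty\le J_h\le\frac{V_d}{1-\theta}. \tag{9}$$
For every choice of $d$ and of the weights, the last inequality is an equality at some state of some deterministic problem satisfying (4). Furthermore, for all $n\ge d$ and $x\in X$,
$$0\le V_\infty(x)-V_n(x)\le\frac{\theta}{1-\theta}\big(V_n(x)-V_{n-d}(x)\big). \tag{10}$$
□

In particular, if the relative residual $\Delta_{d+1}/V_d$ is at most $\eta<1/d$, then $J_h\le V_\infty/(1-d\eta)$. The iteration count plays the role that the effective horizon plays in discounted problems.

Inequality (10) is a pointwise error bound of the kind obtained in [1]. Once (4) has been verified, VI can be continued to any state-dependent accuracy by monitoring only the state of interest.

### 4.2 Stability

Under persistent noise the total cost is typically infinite, and (4) cannot hold. To cover this case, we allow an offset $\delta\ge0$:
$$\Delta_{d+1}\le\sum_{j=1}^d a_j\Delta_j+\delta,\qquad a_j\ge0,\quad\theta=\sum_{j=1}^d a_j<1. \tag{11}$$

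**Theorem 3.** Suppose (11) holds. Under any feedback greedy for $V_d$, for all $x_0=x$ and $k\ge0$,
$$\mathbb E\,V_d(x_k)\le\frac{\theta^{\lfloor k/d\rfloor}}{1-\theta}V_d(x)+\frac{d\delta}{(1-\theta)^2},\qquad 
\mathbb E\sum_{i<k}\ell(x_i,u_i)\le\frac{V_d(x)+k\delta}{1-\theta}. \tag{12}$$
If the plant is deterministic and (11) holds only on $\{V_d\le L\}$, then (12) holds for every $x$ such that
$$\frac{V_d(x)}{1-\theta}+\frac{d\delta}{(1-\theta)^2}\le L.$$
□

The state is measured here by the computed function $V_d$. Stability in another measure $\sigma$ follows if $\underline\alpha(\sigma)\le V_d\le\overline\alpha(\sigma)$ for some $\underline\alpha,\overline\alpha\in\mathcal K_\infty$, which can be checked after stopping. For a deterministic plant and $\delta=0$, the global form of (12) then gives uniform global asymptotic stability with respect to $\sigma$. For $\delta>0$, it bounds the long-run average cost by $\delta/(1-\theta)$.

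Relative computational errors simply add to the relative residual.

**Proposition 2.** Let $\xi,\eta\ge0$. Let $0=\widehat V_0\le\dots\le\widehat V_d$ be finite measurable functions such that $\widehat V_j\le(1+\xi)T\widehat V_{j-1}$ for $1\le j\le d$. Let $h$ be any feedback with $\ell_h+P_h\widehat V_d\le(1+\eta)\widehat V_d$. If $\theta:=d(\eta+\xi)<1$, then
$$J_h\le\frac{\widehat V_d}{1-\theta}\le\frac{(1+\xi)^d}{1-\theta}V_\infty,$$
and $\mathbb E\,\widehat V_d(x_k)$ decays exponentially under $h$. □

### 4.3 Necessity of the criterion

Fix $d\ge1$. The *profile* of a state is
$$v(x):=\big(V_0(x),\dots,V_{d+1}(x),\ell_{\min}(x)\big).$$
We write vectors of $\mathbb R^{d+3}$ as $z=(z_0,\dots,z_{d+1},z_*)$. Let $K$ be the closed convex cone generated by $v(X)$. Knowing $K$ is equivalent to knowing which inequalities $c^\top v(x)\le0$ hold at all states.

A *linear test* is any rule that accepts or rejects at iteration $d$ on the basis of $K$ alone. It may combine infinitely many inequalities in any manner. Examples are relative-error tests, ratio tests on increments, comparisons of the residual with $\ell_{\min}$, and (4).

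With $K$ we associate the *extremal problem*, whose states and inputs both range over $K$:
$$z^+=u,\qquad \bar\ell(z,u):=\max\{z_*,\ z_1-u_0,\ \dots,\ z_{d+1}-u_d\},\qquad \bar V_0(z):=z_0. \tag{13}$$
It is deterministic, with linear dynamics, convex constraints and a convex cost. The input $u=0$ drives it to the cost-free origin in one step. Define the linear maps
$$Dz:=(z_d-z_0,\dots,z_d-z_{d-1},\,z_d),\qquad D^+z:=(z_{d+1}-z_1,\dots,z_{d+1}-z_d,\,z_{d+1}-z_*).$$

**Theorem 4.** Let $V_0\ge0$ be arbitrary.

1. The iterates of (13) are $\bar V_j(z)=z_j$ for $j\le d+1$, and $\bar\ell_{\min}(z)=z_*$. Hence (13) has the same cone $K$ as the original problem.
2. An input $u\in K$ is greedy for $\bar V_d$ at $z$ if and only if $Du\le D^+z$.
3. Let $(x_k)$ be generated by a feedback greedy for $V_d$ in any problem with cone $K$. If the vectors $z^k:=\mathbb E\,v(x_k)$ are finite, they form a greedy solution of (13), and $\bar\ell(z^k,z^{k+1})=\mathbb E\,\ell(x_k,u_k)$. □

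No linear test can distinguish the original problem from (13). At the same time, (13) reproduces the mean behavior of every problem that the test might be facing. This leads to our main result.

**Theorem 5.** Let $V_0=0$ and $d\ge1$. Exactly one of the following holds.

1. Criterion (4) is satisfied for some weights.
2. Problem (13) has a state $z$ at which $u=z$ is greedy for $\bar V_d$ and $\bar\ell(z,z)>0$. Some greedy feedback therefore stays at $z$ and incurs infinite cost, although $\bar V_\infty=\bar V_{d+1}$ is finite on $K$.

Consequently, (4) is the most permissive linear test whose acceptance guarantees that all greedy feedbacks have finite cost. □

Thus, as soon as a linear test can guarantee finite cost, the iterates also guarantee exponential decay and the ratio (9).

Prior constants do not help. If the original problem satisfies $V_\infty\le\gamma\ell_{\min}$, then $z_{d+1}\le\gamma z_*$ on $K$, so (13) satisfies the same bound. A linear test designed only for deterministic problems with this constant $\gamma$ must therefore still reject when (4) fails.

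**Remark 1.** Absolute tolerances do not help to obtain a performance ratio either. Suppose (4) fails for all weights, and restrict the states and inputs of (13) to the closed convex hull of $v(X)\cup\{0\}$. The resulting problem satisfies the same inequalities $c^\top v\le c_0$, with $c_0\ge0$, as the original one. It has greedy solutions whose cost is an arbitrarily large multiple of the optimal cost. □

### 4.4 Arbitrary initial cost and the exact decay rate

When $V_0\neq0$, the increments may change sign, and the function (6) need not be nonnegative. An exact test is still available.

For a greedy feedback $h$, let $\lambda(h)$ be the infimum of the numbers $q>0$ for which there is $C$ with $\mathbb E\,V_d(x_k)\le Cq^kV_d(x_0)$ for all $x_0$ and $k$. Define
$$\Lambda:=\{q\ge0:\ qDz\le D^+z\ \text{ for some } z\in K\setminus\{0\}\},\qquad \rho:=\sup(\Lambda\cup\{0\}).$$

**Theorem 6.** Let $V_0\ge0$ be arbitrary. Suppose that $V_d\not\equiv0$, and that $V_j\le cV_d$ for some $c$ and all $j\le d+1$.

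1. The set $\Lambda$ is compact. A number $q\ge0$ lies outside $\Lambda$ if and only if there is a vector $p\ge0$ such that
$$p^\top(qD-D^+)v(x)\ge V_d(x)\quad\text{for all }x. \tag{14}$$
2. Every feedback $h$ greedy for $V_d$ satisfies $\lambda(h)\in\Lambda\cup\{0\}$. In particular, $\lambda(h)\le\rho$.
3. For each $q\in\Lambda$, problem (13) has a greedy solution $z^k=q^kz$ with $\bar V_d(z)>0$. It also has a greedy feedback whose rate is exactly $\rho$. □

Under the stated bound, which is itself a property of $K$, a linear test can therefore guarantee exponential decay of $\mathbb E\,V_d(x_k)$ if and only if $\rho<1$. In predictive control terms, this is an exact a posteriori test for a given horizon and terminal cost. For linear-quadratic problems with quadratic $V_0$, condition (14) is a linear matrix inequality for each $q$.

## 5 Illustrative Example

Consider the double integrator with an output cost,
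$$x_1^+=x_1+x_2,\qquad x_2^+=x_2+u,\qquad \ell(x,u)=x_1^2+u^2.$$
The assumptions of [1, 2] fail for every $\sigma$. Indeed, at $x=(0,1)$ the equality $\ell(x,0)=0$ forces $\sigma(x)=0$, whereas $V_\infty(x)\ge1$.

Starting from $V_0=0$, direct minimization gives
$$\Delta_1=x_1^2,\quad \Delta_2=(x_1+x_2)^2,\quad \Delta_3=\tfrac12(x_1+2x_2)^2,\quad \Delta_4=\tfrac14x_2^2,\quad \Delta_5=\tfrac1{68}(2x_1+x_2)^2.$$
At $x=(0,1)$ the first three increments are $0,1,2$, so (4) fails for $d=1$ and $d=2$. For $d=3$,
$$\Delta_4\le\tfrac18\Delta_1+\tfrac14\Delta_3,$$
so (4) holds with $\theta=3/8$. Several weights are needed, since no multiple of a single earlier increment bounds $\Delta_4$. As $V_3$ is positive definite, the greedy feedback $u=-(2x_1+5x_2)/4$ is exponentially stabilizing. By Theorem 5, no linear test can certify a greedy feedback earlier.

For $d=4$, the largest value of $\Delta_5/V_4$ is $5/187$. Hence (5) holds with $\theta=20/187$, and the greedy feedback is within 12% of optimal at every state.

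Now add zero-mean noise with covariance $\Sigma$ to the dynamics, and let $S_j$ be the matrix of the noise-free $V_j$. The increment $\Delta_{j+1}$ gains the constant $\operatorname{tr}(S_j\Sigma)$. For fixed $\theta\in(0,1)$ and large $d$, criterion (11) holds with equal weights and
$$\delta=\operatorname{tr}(S_d\Sigma)-\frac\theta d\sum_{j<d}\operatorname{tr}(S_j\Sigma).$$
The certified average cost $\delta/(1-\theta)$ converges to the optimal one, $\operatorname{tr}(S_\infty\Sigma)$.

## 6 Concluding remarks

For nonnegative cost minimization, the iterates of VI can certify the greedy feedback without prior stabilizability or detectability bounds. For VI started at zero, criterion (4) identifies the first iteration at which linear inequalities between the iterates do so.

The results have three limits. First, the criterion must be checked on the whole state space or on a sublevel set, and doing this from samples is not addressed. Second, necessity concerns linear tests and worst-case tie-breaking. A procedure that also inspects the model or simulates the feedback may stop earlier. Third, minimization is essential. If one maximizes, and can either leave with reward $1$ or stay with reward $\eta\in(0,1)$, then (5) holds for $d=1$ and $\theta=\eta$, yet the value is infinite.

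## 7 Proofs

### 7.1 Proof of Proposition 1

The bounds on $Y$ follow from $0\le V_{j-1}\le V_d$. Let $u$ attain $TV_d(x)$ within $\eta\ge0$. Then $P_uV_{j-1}(x)\le P_uV_d(x)<\infty$, so every term below is finite. By (3), $\ell+P_uV_{j-1}\ge V_j$ at $x$. Hence, at $x$,
$$\begin{aligned}
(1-\theta)(\ell+P_uY)&=(\ell+P_uV_d)-\sum_j a_j(\ell+P_uV_{j-1})\\
&\le V_{d+1}+\eta-\sum_j a_jV_j\\
&=(1-\theta)Y+\Delta_{d+1}-\sum_j a_j\Delta_j+\eta.
\end{aligned} \tag{15}$$
Taking $\eta=0$ gives (7).

Suppose (4) holds and let $\eta>0$. At time $k$, apply a feedback that attains $TV_d$ within $2^{-k}\eta$, which exists by SA1. Take expectations in (15), sum over $k$ and use $Y\ge0$. This policy has cost at most $Y+2\eta/(1-\theta)$. Letting $\eta\to0$ gives $V_\infty\le Y$. ∎

### 7.2 Proof of Theorem 1

Item 1 implies item 2 by Proposition 1, with $m=d$ and $\gamma=1/(1-\theta)$. Item 2 implies item 3 because $V_n\le V_\infty$. Item 4 implies item 1 because (5) is a case of (4).

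Assume item 3. We claim that, for all $n,i\ge0$,
$$V_{m+i}\ge\gamma^{-1}V_{n+i}+(1-\gamma^{-1})V_i.$$
For $i=0$ this is the hypothesis. If it holds for $i$, then every admissible input satisfies
$$\begin{aligned}
\ell+P_uV_{m+i}&\ge\gamma^{-1}(\ell+P_uV_{n+i})+(1-\gamma^{-1})(\ell+P_uV_i)\\
&\ge\gamma^{-1}V_{n+i+1}+(1-\gamma^{-1})V_{i+1}.
\end{aligned}$$
Taking the infimum over $u$ proves the claim for $i+1$.

Let $V_{\lim}:=\lim_nV_n$, which is finite by item 3. Letting $n\to\infty$ in the claim gives
$$V_{\lim}-V_{m+i}\le(1-\gamma^{-1})(V_{\lim}-V_i). \tag{16}$$
Therefore $V_{\lim}-V_d\le\varepsilon V_{\lim}$, where $\varepsilon=(1-1/\gamma)^{\lfloor d/m\rfloor}$. Under (8), it follows that
$$\Delta_{d+1}\le V_{\lim}-V_d\le\frac{\varepsilon}{1-\varepsilon}V_d\le\frac\theta dV_d.$$
Since (8) holds for all large $d$, item 4 follows.

Finally, Proposition 1 now gives $V_{\lim}\le V_\infty\le V_{\lim}/(1-\theta)$ for every $\theta\in(0,1)$. Hence $V_{\lim}=V_\infty$. ∎

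### 7.3 Proof of Theorem 2

By (4) and (7), $\ell_h+P_hY\le Y$. Summing along the closed loop gives $J_h\le Y\le V_d/(1-\theta)$, which proves (9).

Inequality (16) applies with $m=d$, $\gamma=1/(1-\theta)$ and $i=n-d$. It reads $V_\infty-V_n\le\theta(V_\infty-V_{n-d})$, which rearranges to (10).

For sharpness, take the uncontrolled plant $k^+=k+1$ on $\{1,2,\dots\}$. Define its stage costs by
$$c_1=\dots=c_{d-1}=0,\qquad c_d=1,\qquad c_{k+d}=\sum_{j=1}^d a_jc_{k+j-1}\quad(k\ge1).$$
Since $\Delta_j(k)=c_{k+j-1}$, criterion (4) holds with equality, and $V_d(1)=1$. The total $s=\sum_kc_k$ is finite by (9). Summing the recursion over $k\ge1$ gives $s-1=\theta s$, so $s=1/(1-\theta)$. ∎

### 7.4 Proof of Theorem 3

Put $y_k=\mathbb E\,Y(x_k)$ and $b=\delta/(1-\theta)$. By (7) and (11),
$$\mathbb E\,\ell(x_k,u_k)+y_{k+1}\le y_k+b. \tag{17}$$
Summation gives the cost bound in (12). It also gives $y_i\le y_0+db$ for $i<d$.

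The expected cost of the $d$ stages starting at time $k$ is at least $\mathbb E\,V_d(x_k)\ge(1-\theta)y_k$. Summing (17) over these stages yields
$$y_{k+d}\le\theta y_k+db.$$
For $k=nd+i$ with $0\le i<d$, we obtain
$$y_k\le\theta^n(y_0+db)+db\,\frac{1-\theta^n}{1-\theta}\le\theta^ny_0+\frac{db}{1-\theta}.$$
Together with $V_d\le Y\le V_d/(1-\theta)$, this proves the first bound in (12).

In the deterministic case, the bound at time $k$ uses (11) only at $x_0,\dots,x_{k-1}$. Under the stated condition on $x$, it implies $V_d(x_k)\le L$. The regional claim follows by induction on $k$. ∎

### 7.5 Proof of Proposition 2

Define $Y$ by (6), using the functions $\widehat V_j$ and the weights $a_j=\theta/d$. We have
$$\ell_h+P_h\widehat V_{j-1}\ge\frac{\widehat V_j}{1+\xi}\ge\widehat V_j-\xi\widehat V_d.$$
The computation (15) therefore gives
$$(1-\theta)(\ell_h+P_hY-Y)\le(\eta-\theta/d+\theta\xi)\widehat V_d\le0.$$
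Hence $J_h\le Y\le\widehat V_d/(1-\theta)$.

Since $T(sV)\le sTV$ for $s\ge1$, induction gives $\widehat V_d\le(1+\xi)^dV_d$. This proves the second inequality. Summing over $d$ steps also gives
$$P_h^dY\le Y-V_d\le\big(1-(1-\theta)(1+\xi)^{-d}\big)Y.$$
Exponential decay follows, because $P_hY\le Y$ and $\widehat V_d\le Y$. ∎

### 7.6 Proof of Theorem 4

*Item 1.* For $0\le j\le d$, let
$$F_j(z):=\inf_{u\in K}\{\bar\ell(z,u)+u_j\}.$$
We show that $F_j(z)=z_{j+1}$ on $K$. The inequality $F_j(z)\ge z_{j+1}$ is immediate from (13).

The function $\bar\ell$ is jointly convex, positively homogeneous, and 1-Lipschitz in $z$ for the maximum norm. Hence $F_j$ is convex, positively homogeneous and continuous on $K$. The set $\{z\in K:F_j(z)\le z_{j+1}\}$ is therefore a closed convex cone. It suffices to show that it contains every profile $v(x)$.

Fix an input $u\in\mathcal U(x)$ of the original plant. Let $x^+=f(x,u,w)$, and define
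$$y^M:=\mathbb E\big[v(x^+)\mathbf 1\{|v(x^+)|\le M\}\big].$$
This vector belongs to $K$, since it is the mean of a bounded random vector in a closed convex set. By monotone convergence and (3), for $0\le i\le d$,
$$y^M_i\uparrow P_uV_i(x)\ge V_{i+1}(x)-\ell(x,u)\qquad\text{as }M\to\infty.$$
Also $\ell_{\min}(x)\le\ell(x,u)$. Thus $\limsup_M\bar\ell(v(x),y^M)\le\ell(x,u)$, and consequently
$$F_j(v(x))\le\ell(x,u)+P_uV_j(x).$$
Taking the infimum over $u$ gives $F_j(v(x))\le V_{j+1}(x)$, as required.

Induction on $j$ now gives $\bar V_j(z)=z_j$ for $j\le d+1$. The same argument without the term $u_j$ gives $\bar\ell_{\min}(z)=z_*$. The profile map of (13) is therefore the identity on $K$.

*Item 2.* By item 1, $u$ is greedy exactly when $\bar\ell(z,u)=z_{d+1}-u_d$. This says that the last term of the maximum in (13) is at least every other term, which is $Du\le D^+z$.

*Item 3.* A greedy feedback satisfies
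$$\ell_h+P_hV_d=V_{d+1},\qquad \ell_h+P_hV_j\ge V_{j+1}\ \ (j<d),\qquad \ell_h\ge\ell_{\min}.$$
Subtracting the inequalities from the equality gives
$$P_h(Dv)\le D^+v. \tag{18}$$
The vectors $z^k$ lie in $K$. Taking expectations yields $Dz^{k+1}\le D^+z^k$ and $\mathbb E\,\ell(x_k,u_k)=z^k_{d+1}-z^{k+1}_d$. Item 2 completes the proof. ∎

### 7.7 Proof of Theorem 5 and Remark 1

Since $V_0=0$, every $z\in K$ satisfies $0=z_0\le\dots\le z_{d+1}$ and $z_*=z_1$. Write $\Delta_j(z)=z_j-z_{j-1}$. The input $u=0$ is greedy at every state, costs $z_{d+1}$, and leads to the cost-free origin. Hence $\bar V_\infty=\bar V_{d+1}$.

The two alternatives exclude each other. Indeed, (4) depends only on $K$, so under the first alternative Theorem 2 applies to (13).

If $K=\{0\}$, the first alternative holds trivially. Otherwise, $B=\{z\in K:z_{d+1}=1\}$ is a nonempty compact convex set that generates $K$. By the minimax theorem,
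$$\mu:=\max_{z\in B}\min_{1\le j\le d}\big(\Delta_{d+1}(z)-\Delta_j(z)\big)=\min_p\max_{z\in B}\Big(\Delta_{d+1}(z)-\sum_jp_j\Delta_j(z)\Big),$$
where $p$ ranges over the probability vectors in $\mathbb R^d$.

Suppose $\mu<0$. By homogeneity, a minimizing $p$ satisfies
$$\Delta_{d+1}-\sum_jp_j\Delta_j\le\mu V_{d+1}\le\mu\Delta_{d+1}$$
on $X$. Thus (4) holds with $a_j=p_j/(1-\mu)$.

Suppose $\mu\ge0$. Then some $z\in B$ has $\Delta_{d+1}(z)\ge\Delta_j(z)$ for all $j$. The $d+1$ increments of $z$ sum to one, so
$$\bar\ell(z,z)=\Delta_{d+1}(z)\ge\frac1{d+1},\qquad \bar\ell(z,z)+z_d=z_{d+1}.$$
Thus $u=z$ is greedy at $z$, and the second alternative holds. Any linear test that accepts the original problem also accepts (13), which proves the last assertion of the theorem.

For Remark 1, let $K'$ be the closed convex hull of $v(X)\cup\{0\}$. The proof of items 1 and 2 of Theorem 4 applies on $K'$, with closed convex sets in place of cones, because $y^M\in K'$ and $F_j(0)=0$. The optimal cost is still $z_{d+1}$.

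Fix $q\in(0,1)$. The point found in the case $\mu\ge0$ satisfies the strict homogeneous inequalities
$$\Delta_{d+1}(z)>q\Delta_j(z)\ \ (1\le j\le d),\qquad \Delta_{d+1}(z)>\frac{z_{d+1}}{d+2}.$$
The cone generated by $K'$ is dense in $K$, so some $z\in K'$ satisfies them too. For this $z$ and $0\le j<d$,
$$z_{d+1}-z_{j+1}\ge z_d-z_j-(1-q)\Delta_{j+1}(z)\ge q(z_d-z_j).$$
Since $z_0=0$ and $z_*=z_1$, this gives $qDz\le D^+z$. Hence $q^kz$ is a greedy solution in $K'$. Its cost is
$$\frac{z_{d+1}-qz_d}{1-q}\ge\frac{z_{d+1}}{(d+2)(1-q)}.$$
Letting $q\to1$ proves the remark. ∎

### 7.8 Proof of Theorem 6

*Item 1.* Since $\ell_{\min}\le V_{d+1}$, every coordinate of a vector $z\in K$ lies in $[0,cz_d]$. Thus $B=\{z\in K:z_d=1\}$ is nonempty, compact and convex, and it generates $K$. Compactness of $B$ shows that $\Lambda$ is closed. The last row of $qDz\le D^+z$ gives $\Lambda\subset[0,c]$.

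With $p$ ranging over probability vectors, $q\notin\Lambda$ is equivalent to
$$\max_{z\in B}\min_p\,p^\top(D^+-qD)z<0.$$
By the minimax theorem, this holds exactly when some $p$ makes $p^\top(qD-D^+)z$ uniformly positive on $B$. After rescaling $p$, this is (14).

*Item 2.* Write $P=P_h$ and $\lambda=\lambda(h)$. Since $PV_d\le V_{d+1}\le cV_d$, we have $\lambda\le c$, and all expectations below are finite. Suppose that $\lambda>0$ and $\lambda\notin\Lambda$.

Take $p$ satisfying (14) at $q=\lambda$, and put $Z=p^\top Dv$. There is $M>0$ with $|Z|\le MV_d$. By (18) and (14),
$$PZ\le p^\top D^+v\le\lambda Z-V_d.$$
For $\lambda<q\le\lambda+1/(2M)$, it follows that $qZ-PZ\ge V_d/2$. Apply $q^{-k-1}P^k$ and sum over $k<n$:
$$\frac12\sum_{k<n}q^{-k-1}P^kV_d\le Z-q^{-n}P^nZ.$$
The last term tends to zero as $n\to\infty$, because $q>\lambda$ and $|Z|\le MV_d$. Hence $\sum_kq^{-k}P^kV_d\le2qMV_d$.

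Let $q\downarrow\lambda$ and set $b=2\lambda M$. By monotone convergence, the function $G:=\sum_{k\ge0}\lambda^{-k}P^kV_d$ satisfies $V_d\le G\le bV_d$. In particular, $b\ge1$. Therefore
$$PG=\lambda(G-V_d)\le\lambda(1-1/b)\,G,$$
and so $P^kV_d\le b\,[\lambda(1-1/b)]^kV_d$ for all $k$. This contradicts the definition of $\lambda$.

*Item 3.* Let $q\in\Lambda$, and choose $z\in B$ with $qDz\le D^+z$. By Theorem 4, the input $qsz$ is greedy at $sz$ for every $s\ge0$. This gives the solution $q^kz$, along which $\bar V_d=q^k$.

Greedy inputs exist at every other state $z'$, because $u\mapsto\bar\ell(z',u)+u_d$ is continuous and coercive on $K$. The choice on the ray thus extends to a greedy feedback whose rate is at least $q$. By item 2 applied to (13), every greedy feedback has rate at most $\rho$. If $\rho>0$, take $q=\rho$. If $\rho=0$, any greedy feedback has the required rate. ∎
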